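# A COUNTING PROOF OF ASYMPTOTIC EFFICIENCY FOR BANDITS WITH MULTIPLE PLAYS AND SWITCHING COST

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Agrawal, Hegde and Teneketzis that block allocation is asymptotically efficient for bandits with multiple plays and switching cost. We treat their own rule, with general confidence bounds and point estimates, for both i.i.d. and Markovian rewards. The proof rests on a deterministic observation: if the statistics are wrong at $B$ of the first $n$ stages, then all the best arms are well sampled from stage $O(B+1)$ through stage $n$. Every conclusion of the theorem then follows by taking expectations in inequalities that hold on each sample path.

KEY WORDS: Bandit problem, multiple plays, switching cost, block allocation, sample path bound.

## 1. INTRODUCTION

A player operates $m$ out of $p$ arms at each stage and pays a fee whenever one arm is exchanged for another. The reward distributions are unknown, and performance is compared with that of a player who knows the $m$ best arms.

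Lai and Robbins [1] found the optimal logarithmic growth of the loss for one play and no fee. Anantharam, Varaiya and Walrand [2] allowed several plays, and Agrawal, Hegde and Teneketzis [3] allowed a fee. The latter authors treated both features together in [4]. Their main result, Theorem 4.1 of [4], is the subject of this note.

The difficulty in that theorem is to show that the best arms are played often enough to become the leaders. Following [1], the proof in [4] cuts time into overlapping geometric epochs and constructs two events that control the statistics throughout an epoch. It estimates one of these events on a second geometric grid, and then reconciles the epochs with the blocks of the rule. A separate argument sums the switches by parts for each set of $m$ arms. Moulos [5] later gave a finite-time analysis of the rule without blocks, for exponential families.

We use no epochs or grids, and never require the statistics to be correct throughout an interval. We count the stages at which they are wrong. A best arm is offered a fraction $1/p$ of all stages and can miss one only when the statistics are wrong. The total count therefore also bounds the *last time* at which that arm is undersampled (Claim 3 below). The switches are handled by one further inequality.

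Several ingredients are borrowed. The comparison in Claim 2 and the last-exit bound for an inferior arm come from [1,2,4], and the reason why growing blocks make switching cheap comes from [3]. Counting the failures of a confidence bound is standard; see [6]. Proutiere and Wang [7], building on Combes *et al.* [8], count exceptional stages with multiple plays. They treat a different, randomized rule with Bernoulli rewards and no fee, and need a concentration inequality at stopping times. Closest to Claim 3 is an observation in the analyses of subsampling rules by Chan [9] and Baudry *et al.* [10]: a best arm that stays out of the lead must have lost many comparisons. There it yields a probability estimate for each time window. Here a single count for the whole horizon makes such estimates unnecessary.

Section 2 sets up the model, Section 3 recalls the lower bound, and Section 4 contains the rule and the proof. The Appendix verifies Wald's identity and settles a point about the reading of one hypothesis in [4].

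## 2. PROBLEM FORMULATION

Let $1\le m<p$. The arms are independent. Arm $j$ produces rewards $X_{j1},X_{j2},\ldots$ on its successive plays, with a law determined by an unknown $\theta_j\in\Theta$.

CASE A: (I.I.D. rewards) Under $\theta$ the rewards are independent, with density $f(\cdot;\theta)$ and finite mean $\mu(\theta)$. Put
$$I(\theta,\lambda)=E_\theta\log\frac{f(X;\theta)}{f(X;\lambda)}.$$

CASE B: (Markovian rewards) Under $\theta$ the rewards form an irreducible aperiodic chain on a fixed finite subset of $\mathbb R$, with a positive initial law. The zero entries of the transition matrix $P(x,y;\theta)$ do not depend on $\theta$. With $\pi(\cdot;\theta)$ the stationary law, put
$$\mu(\theta)=\sum_x x\,\pi(x;\theta),\qquad I(\theta,\lambda)=\sum_{x,y}\pi(x;\theta)P(x,y;\theta)\log\frac{P(x,y;\theta)}{P(x,y;\lambda)}.$$

At stage $t$ an allocation rule chooses a set $\phi_t$ of $m$ arms from past observations. Let $T_n(j)$ be the number of plays of arm $j$ in the first $n$ stages, $J_n$ the total reward, and $S_n=\sum_{t<n}|\phi_{t+1}\setminus\phi_t|$ the number of switches.

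Fix the parameters and write $\mu_j=\mu(\theta_j)$. For the analysis, label the arms and choose $0\le l<m$ so that
$$\mu_1\ge\cdots\ge\mu_l>\mu_{l+1}=\cdots=\mu_m\ge\mu_{m+1}\ge\cdots\ge\mu_p.$$
Arms $1,\ldots,m$ are *best* and the others are *inferior*. For a fee $C>0$ the total regret is
$$R_n=n\sum_{k\le m}\mu_k-EJ_n+C\,ES_n.$$
In both cases Wald's identity gives $EJ_n=\sum_j\mu_jET_n(j)+O(1)$ (Appendix, R1). Since $\sum_jT_n(j)=mn$,
$$R_n=\sum_{j>m}(\mu_m-\mu_j)ET_n(j)+\sum_{k\le l}(\mu_k-\mu_m)E(n-T_n(k))+C\,ES_n+O(1).\tag{2.1}$$

The standing assumptions of [4] are the following.

A1. If $\mu(\lambda)>\mu(\theta)$, then $0<I(\theta,\lambda)<\infty$.

A2. If $\mu(\lambda)\ge\mu(\theta)$, then $I(\theta,\lambda')\to I(\theta,\lambda)$ as $\mu(\lambda')\to\mu(\lambda)$.

A3. Each point of $\mu(\Theta)$ is a limit of strictly larger points of $\mu(\Theta)$.

A4. $\mu_m>\mu_{m+1}$.

## 3. THE LOWER BOUND FOR THE TOTAL REGRET

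A rule is *uniformly good* if $R_n=o(n^\alpha)$ for all $\alpha>0$ and all parameter configurations. Switching fees are nonnegative, so the bound of [2] applies to such rules, as noted in [4].

THEOREM 3.1 ([2, Theorem 3.1]) *Under A1–A4, every uniformly good rule satisfies*
$$\liminf_{n\to\infty}\frac{R_n}{\log n}\ge\sum_{j>m}\frac{\mu_m-\mu_j}{I(\theta_j,\theta_m)}.$$

A rule attaining this bound is *asymptotically efficient*. We quote the bound only to identify the optimal constant. The proof of Theorem 4.1 does not use it.

## 4. ASYMPTOTIC EFFICIENCY OF BLOCK ALLOCATION

### 4.1 The Block Allocation Scheme

We recall the rule $\phi^*$ of [4]. In the first $p$ stages each arm is played $m$ times; we regard these stages as blocks of length one. They are followed by frames $f=1,2,\ldots$, where frame $f$ consists of
$$\left\lceil\frac{2^{f^2}-2^{(f-1)^2}}{f}\right\rceil\tag{4.1}$$
*rounds*, each made of $p$ blocks of length $f$. In each round the arms take turns as the *candidate*, for one block each.

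Let $b(t)$ be the length of the block containing stage $t$. Let $\tau(t)$ be its *comparison instant*, the number of stages completed before that block begins. Both are deterministic, and $t-b(t)\le\tau(t)<t$. A stage $t$ in frame $f$ satisfies $t>p2^{(f-1)^2}$, so
$$b\text{ is nondecreasing},\qquad b(t)\to\infty,\qquad b(t)=o(\log t).\tag{4.2}$$
For $t>p$, the rounds preceding the one containing $t$ cover at least $t-p-pb(t)$ stages, which the candidates share equally. Hence, by time $\tau(t)$, every arm has been the candidate for at least
$$t/p-1-b(t)\tag{4.3}$$
stages.

Fix $0<\delta<1/p$. At a comparison instant $s\ge p$, each arm $j$ has a point estimate $\hat\mu_s(j)$ and an upper confidence bound $U_s(j)$. The arm is *well sampled* if $T_s(j)\ge\delta s$. At least $m$ arms are well sampled, since otherwise $ms\le(m-1)s+p\delta s<ms$.

Rank the well sampled arms by decreasing point estimate, breaking ties in any way, and call the first $m$ the *leaders*. The rule plays the leaders throughout the next block, with one exception. If the candidate $j$ is not a leader and $U_s(j)$ is at least the estimate of the last leader, then $j$ replaces that leader.

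### 4.2 Upper Confidence Bounds and Point Estimates

The statistics are built from Borel functions $g_{ni}$ and $h_i$ of the first $i$ rewards of an arm, $1\le i\le n$. Writing $g_{ni}(j)$ and $h_i(j)$ for their values on arm $j$, set
$$U_s(j)=g_{s,T_s(j)}(j),\qquad\hat\mu_s(j)=h_{T_s(j)}(j).$$
Let $L_n(x)=\max\{i\le n:g_{ni}\ge x\}$, with $\max\emptyset=0$, and write $L_n(j,x)$ for its value on arm $j$. The requirements in [4], for all $\theta\in\Theta$ and $\varepsilon>0$, are
$$P_\theta\{g_{ni}<\mu(\theta)\text{ for some }i\le n\}=o(1/n),\tag{4.4}$$
$$\limsup_{n\to\infty}\frac{E_\theta L_n(\mu(\lambda))}{\log n}\le\frac1{I(\theta,\lambda)}\quad\text{if }\mu(\lambda)>\mu(\theta),\tag{4.5}$$
$$g_{si}\le g_{ni}\quad\text{for }i\le s\le n,\tag{4.6}$$
$$P_\theta\Big\{\max_{\delta n\le i\le n}|h_i-\mu(\theta)|>\varepsilon\Big\}=o(1/n).\tag{4.7}$$

The proof of Claim 1 in [4] applies (4.5) and A2 at levels just below $\mu_m$, in the form
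$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac{EL_n(j,\mu_m-\varepsilon)}{\log n}\le\frac1{I(\theta_j,\theta_m)}\qquad(j>m).\tag{4.8}$$
We read the hypothesis in the same way. Since $L_n(x)$ is nonincreasing in $x$, (4.8) follows from (4.5) and A2 on letting $\mu(\lambda)\uparrow\mu_m$. This is possible unless $\mu(\Theta)$ has a gap immediately below $\mu_m$. The Appendix shows that nothing is lost by this reading. When there is such a gap, the theorem can be false with (4.5) alone (R2), and it holds with (4.5) alone once the estimates are rounded (R3).

### 4.3 Upper Bound on the Total Regret

THEOREM 4.1 (Agrawal, Hegde and Teneketzis [4]) *In Case A or Case B, assume A1 and A4, and let the statistics be as in Section 4.2. Then $\phi^*$ satisfies*
$$ET_n(j)\le\Big(\frac1{I(\theta_j,\theta_m)}+o(1)\Big)\log n\qquad(j>m),\tag{4.9}$$
$$E(n-T_n(k))=o(\log n)\qquad(k\le l),\tag{4.10}$$
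$$C\,ES_n=o(\log n),\tag{4.11}$$
$$\limsup_{n\to\infty}\frac{R_n}{\log n}\le\sum_{j>m}\frac{\mu_m-\mu_j}{I(\theta_j,\theta_m)}.\tag{4.12}$$

*Proof* Take $\varepsilon>0$ with $2\varepsilon<\mu_m-\mu_{m+1}$ and, if $l>0$, with $2\varepsilon<\mu_l-\mu_m$. Call a stage $t>p$ *faulty* if, at $s=\tau(t)$, either

- some well sampled arm $j$ has $|\hat\mu_s(j)-\mu_j|>\varepsilon$, or
- some best arm $k$ has $U_s(k)<\mu_k$.

Let $B_n$ be the number of faulty stages up to $n$.

Put $\gamma=(1/p-\delta)/2$. By (4.2) there is a constant $t_0\ge p$ such that the quantity (4.3) is at least $(\delta+\gamma)t$ for all $t>t_0$. Given the horizon $n$, call a stage $t\le n$ *regular* if it is not faulty and $t>t_0+B_n/\gamma$. The number of stages up to $n$ that are not regular is at most
$$D_n:=t_0+(1+1/\gamma)B_n.$$

*Claim 1* $ED_n=o(\log n)$.

*Claim 2* At a stage $t>p$ that is not faulty, every well sampled best arm is a leader, and the candidate is played if it is a best arm.

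*Claim 3* At a regular stage, the leaders are exactly the best arms.

*Proof of Claim 1* At $s=\tau(t)$ all sample sizes lie in $[1,s]$, and those of well sampled arms lie in $[\delta s,s]$. By (4.4) and (4.7), stage $t$ is therefore faulty with probability $o(1/s)=o(1/t)$. Summing over $t\le n$ gives $EB_n=o(\log n)$.

*Proof of Claim 2* Among well sampled arms, the best ones have estimates at least $\mu_m-\varepsilon$, and the inferior ones have estimates at most $\mu_{m+1}+\varepsilon<\mu_m-\varepsilon$. This gives the first assertion.

Now let the candidate $k$ be a best arm. If it is a leader, it is played. If it is not, some leader is inferior, so the estimate of the last leader is at most $\mu_{m+1}+\varepsilon<\mu_k\le U_{\tau(t)}(k)$. Again $k$ is played.

*Proof of Claim 3* Let $t$ be regular and let $k$ be a best arm. By time $\tau(t)$, arm $k$ has been the candidate for at least $(\delta+\gamma)t$ stages. By Claim 2 it was played at all but at most $B_n$ of them. Since $B_n<\gamma t$,
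$$T_{\tau(t)}(k)\ge(\delta+\gamma)t-B_n>\delta t>\delta\tau(t).$$
Thus all $m$ best arms are well sampled, and by Claim 2 they are the leaders.

*Proof of (4.9)* Fix $j>m$. We show that on every sample path
$$T_n(j)\le L_n(j,\mu_m-\varepsilon)+b(n)+D_n.\tag{4.13}$$
This is clear if $j$ is played at no regular stage. Otherwise let $t$ be the last regular stage at which it is played, and put $s=\tau(t)$ and $i=T_s(j)$. By Claim 3, arm $j$ has replaced a leader that is a best arm. Hence, by (4.6),
$$g_{ni}(j)\ge U_s(j)\ge\mu_m-\varepsilon,$$
so $i\le L_n(j,\mu_m-\varepsilon)$. Arm $j$ has at most $b(n)$ plays in $(s,t]$ and at most $D_n$ plays in $(t,n]$, which proves (4.13).

Take expectations and divide by $\log n$. The last two terms tend to zero by (4.2) and Claim 1. Letting $\varepsilon\downarrow0$ and using (4.8) gives (4.9).

*Proof of (4.10)* Let $k\le l$. At a regular stage both $k$ and $m$ are leaders, and their estimates satisfy
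$$\hat\mu(k)\ge\mu_l-\varepsilon>\mu_m+\varepsilon\ge\hat\mu(m).$$
So $k$ is not the last leader, and it is played. Therefore
$$n-T_n(k)\le D_n,\tag{4.14}$$
and Claim 1 applies.

*Proof of (4.11)* Let $w_t$ be the number of inferior arms in $\phi_t$. An arm entering at stage $t+1$ is either inferior or one of the $w_t$ best arms missing from $\phi_t$. Hence $|\phi_{t+1}\setminus\phi_t|\le w_t+w_{t+1}$.

Switches occur only between blocks, and $w$ is constant on each block. So $S_n$ is at most twice the sum of these constant values over the blocks meeting $[1,n]$. The last block may be incomplete, and its value is at most $m$. Thus, for every fixed integer $r\ge1$,
$$S_n\le2m+2\sum_{t\le n}\frac{w_t}{b(t)}\le2m(1+r)+\frac2{b(r)}\sum_{j>m}T_n(j).\tag{4.15}$$
By (4.9),
$$\limsup_{n\to\infty}\frac{ES_n}{\log n}\le\frac2{b(r)}\sum_{j>m}\frac1{I(\theta_j,\theta_m)},$$
and the right side tends to zero as $r\to\infty$.

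*Proof of (4.12)* Substitute (4.9)–(4.11) in (2.1). □

Together with Theorem 3.1, this shows that $\phi^*$ is asymptotically efficient.

## 5. CONCLUSIONS

The efficiency of block allocation comes down to the three inequalities (4.13)–(4.15), which hold for every horizon and every reward sequence. Probability enters only through the assumed properties of the statistics and through Wald's identity.

The frame sizes (4.1) were used only to verify (4.2). The theorem therefore holds for every deterministic schedule of rounds, each made of $p$ equal blocks, that satisfies (4.2). The condition $b(t)\to\infty$ was needed only for the switches. Taking $b\equiv1$ thus also proves (4.9) and (4.10), under A4, for the round-robin rule without blocks.

## APPENDIX

R1 is the standard argument for Wald's identity. R2 and R3 concern only the case of a gap in $\mu(\Theta)$ below $\mu_m$, and are not used in the proof above.

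**R1: Wald's identity.** Fix an arm, with rewards $X_i$ and mean $\mu$, and let $T\le n$ be its number of plays. The event $\{T\ge i\}$ is determined by $X_1,\ldots,X_{i-1}$ and the other arms. In Case A this gives $E\sum_{i\le T}(X_i-\mu)=0$.

In Case B, irreducibility provides a function $u$ on the finite state space with $u(x)-Pu(x)=x-\mu$. Then
$$\sum_{i\le T}(X_i-\mu)=u(X_1)-u(X_{T+1})+\sum_{i\le n}1\{T\ge i\}\big(u(X_{i+1})-Pu(X_i)\big).$$
Each term of the last sum has mean zero. The expectation of the left side is therefore at most $2\max|u|$ in absolute value.

**R2: With a gap, (4.5) cannot replace (4.8).** Take $N(\theta,1)$ rewards, $\Theta=[0,1)\cup[2,3)$, $p=2$, $m=1$ and $(\theta_1,\theta_2)=(2,0)$. Then A1–A4 hold and $1/I(\theta_2,\theta_1)=1/2$. With $\bar X_i$ the sample mean, put
$$G_{ni}=\bar X_i+\sqrt{\frac{2\log(ni^2)}i},\qquad
g_{ni}=\begin{cases}G_{ni},&G_{ni}<1,\\ \max(G_{ni},\,2-1/n),&G_{ni}\ge1,\end{cases}\qquad h_i=\bar X_i-i^{-1/4}.$$

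Condition (4.6) is clear. The normal tail bound gives (4.7). It also gives $P_\theta\{G_{ni}<\theta\}\le1/(ni^2\sqrt{\log n})$ for $n\ge2$, and hence (4.4).

For (4.5), let $\lambda\in\Theta$ and $0<\eta<\lambda-\theta$. If $g_{ni}\ge\lambda$ then $G_{ni}\ge\lambda$, so either $\bar X_i>\theta+\eta$ or $i(\lambda-\theta-\eta)^2\le2\log(ni^2)$. The last index of the first kind has finite mean. The last index of the second kind is $(2+o(1))\log n/(\lambda-\theta-\eta)^2$. Letting $\eta\downarrow0$ gives (4.5).

By the Borel–Cantelli lemma, almost surely $h_i\le2-1/i$ on both arms for all large $i$. So at all large comparison instants $s$, the leader's estimate is at most $2-1/s$. Also $\bar X_i\to0$ almost surely on arm 2.

On such a path, suppose that $n$ is large and $T_n(2)\le\log n$. At each comparison instant $s\in[n/2,n]$, arm 2 has $i=T_s(2)\le\log n$, and so
$$G_{si}\ge\bar X_i+\sqrt{2\log(n/2)/i}\ge1.$$
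Thus $U_s(2)\ge2-1/s$, and arm 2 is played whenever it is the candidate at such an instant. This gives it at least $n/4-o(n)$ plays, a contradiction. Hence $T_n(2)>\log n$ eventually, almost surely. Fatou's lemma gives $\liminf ET_n(2)/\log n\ge1>1/2$, so (4.9) fails.

**R3: With a gap, rounded estimates suffice.** Suppose that $\mu(\Theta)$ does not meet $(\mu_m-\eta,\mu_m)$ for some $\eta>0$. Replace $h_i$ by the nearest point of the closure of $\mu(\Theta)$, taking the smaller one in a tie. This requires no knowledge of the true parameters. It at most doubles the error, so (4.7) is preserved.

For $\varepsilon<\eta$, an estimate that is at least $\mu_m-\varepsilon$ is now at least $\mu_m$. The proof of (4.13) therefore gives that inequality with $L_n(j,\mu_m)$ on the right, and (4.5) applies with $\lambda=\theta_m$. The rest of the proof is unchanged. With rounded estimates, then, (4.9)–(4.12) follow from A1, A2, A4 and (4.4)–(4.7), whether or not there is a gap.
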